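# Degree Constrained Graph Orientation When the Penalty Function Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** In minimum penalty degree constrained orientation, each vertex $v$ of an $n$-vertex graph has a target interval $[a_v,b_v]$ for its outdegree, and pays $g(x)$ for missing it by $x$. The best orientation depends on the non-decreasing function $g$. We ask how well $k$ orientations, chosen before $g$ is known, can serve every $g$. One orientation is optimal for all convex $g$. For other penalties we prove the following. (i) There are always $k$ orientations such that, for every concave $g$, one of them is within a factor $(1+1/k)^{k+1}$ of optimal. This constant is best possible for every $k$. (ii) The limit $\mathrm e$ of these constants is a threshold. For concave penalties, every factor below $\mathrm e$ needs $n^{\Omega(1)}$ orientations on some simple bipartite graphs. (iii) For arbitrary $g$ and fixed $k$, the best factor on multigraphs is $\Theta(n)$. The orientations in (i) can be found in polynomial time on trees; for general graphs, (i) is an existence result.

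## 1. Introduction

### 1.1 Problem and summary of results

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges. Parallel edges are allowed and loops are not. Let $d(v)$ be the number of edges at $v$, and let $\Delta=\max_v d(v)$. An *instance* consists of $G$ and integers $0\le a_v\le b_v$ for $v\in V$. For an orientation $\Lambda$ with outdegrees $d^+_\Lambda(v)$, the *violation* of $v$ is
$$c_v(\Lambda)=\max\{a_v-d^+_\Lambda(v),\ 0,\ d^+_\Lambda(v)-b_v\}.$$
A *penalty function* is a non-decreasing function $g$ on the non-negative integers with $g(0)=0$. Put
$$p_g(\Lambda)=\sum_{v\in V}g(c_v(\Lambda)),\qquad Opt_g=\min_\Lambda p_g(\Lambda).$$
Asahiro, Jansson, Miyano and Ono [1] introduced the problem of minimizing $p_g$, called MPDCO. They proved that it is polynomially solvable for convex $g$, APX-hard for concave $g$, and polynomially solvable on trees for every $g$.

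Their opening example shows a convex and a concave penalty that rank two orientations in opposite ways. Two concave penalties can also disagree. Take the tree with a center and three legs of length two, with all bounds zero.

- If every edge leaves a middle vertex, the penalty is $3$ for $\min\{x,1\}$ and $6$ for $\min\{x,2\}$.
- If the three central edges leave the center instead, the penalties are $4$ and $5$.

The first orientation is the only optimal one for $\min\{x,1\}$, so no orientation is optimal for both.

This raises the question of how much is lost by orienting the graph before the penalty is known. A *portfolio of size $k$* is a list of orientations $\Lambda_1,\dots,\Lambda_k$. It has *ratio $\rho$* for a class of penalty functions if
$$\min_q p_g(\Lambda_q)\le\rho\cdot Opt_g\qquad\text{for every $g$ in the class.}$$
Let
$$\rho_k=(1+1/k)^{k+1}.$$
Thus $\rho_1=4$ and $\rho_2=27/8$, and $\rho_k$ decreases to $\mathrm e=2.718\ldots$ Our results are as follows.

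(1) For concave penalties, every instance has a portfolio of size $k$ and ratio $\rho_k$. For each $k$, no smaller constant works, even on simple bipartite graphs (Theorems 3 and 8).

(2) For concave penalties and every $\rho<\mathrm e$, some instances need $n^{\Omega(1)}$ orientations (Theorem 9). If $a_v\le d(v)$ for all $v$, then $\Delta^{O(1/\varepsilon)}$ orientations give ratio $1+\varepsilon$ (Theorem 5). So the required size jumps from constant to polynomial at $\mathrm e$.

(3) One orientation is optimal for all convex penalties (Theorem 1). For convex and concave penalties together, the best ratio with $k+1$ orientations is exactly $\rho_k$ (Corollary 2). For arbitrary penalties and fixed $k$, the best ratio is $\Theta(n)$ (Theorem 2).

(4) The portfolio in (1) can be computed in polynomial time on trees (Corollary 1). If all bounds are zero, one orientation of ratio $2$ for concave penalties can be computed on any graph (Theorem 6).

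The main results are (1) and (2). Section 2 treats convex and arbitrary penalties. Sections 3 and 4 give the upper and lower bounds for concave penalties. Section 5 lists remaining questions.

### 1.2 Related work

Simultaneous optimality for convex costs is well understood. See Borradaile et al. [2] for orientations, and Frank and Murota [7] for M-convex sets. Theorem 1 is the usual exchange argument, applied to violations.

Simultaneous approximation of concave costs was introduced by Goel and Estrin [8] for single-sink network design. We use their reduction to the functions $\min\{x,t\}$. Goel and Post [9] obtained a constant ratio with one tree in that setting. Gupta, Moondra and Singh [10] studied the trade-off between portfolio size and ratio for classes of norms, and we take the word "portfolio" from them. Theorem 5 is a standard discretization, like the one used for ordered norms in [3].

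The closest earlier work concerns incremental approximation. Chrobak, Kenyon, Noga and Young [4] showed that online bidding has optimal ratio $4$ deterministically and $\mathrm e$ with randomization, and they transferred both bounds to incremental medians. Lin et al. [12] developed the doubling method for many covering problems. Our upper bound uses this method, and the graph in Section 4.2 adapts the product construction of [4]. The number $k\rho_k$ is also known as the optimal ratio for scheduling contract algorithms on $k$ problems [13].

Two further steps are needed for portfolios. First, we bound every weighted mixture of $k$ bidding strategies, with unequal weights allowed and with an error term independent of $k$ (Lemma 4). Second, a portfolio is judged by its *best* member, so a bound on an average is not enough. We construct one penalty that is bad for all members at once and still has a small optimum. We know of no earlier work on portfolios for MPDCO.

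We use two algorithms from [1]. The flow network in Section 2 of [1] minimizes $\sum_v f_v(d^+_\Lambda(v))$ in polynomial time for any convex functions $f_v$. Theorem 7 of [1] solves MPDCO on trees in $O(n\log\Delta)$ time for any $g$.

## 2. Portfolios for convex and arbitrary penalty

We begin with the standard optimality test for convex costs. Reversing a directed path changes the outdegrees of its two ends only, each by one.

**[Lemma 1]** Let $f_v$ $(v\in V)$ be convex functions on the integers. If $\Lambda$ does not minimize $\sum_v f_v(d^+_\Lambda(v))$, then reversing some directed path of $\Lambda$ decreases this sum.

*Proof.* Take a better orientation. The arcs of $\Lambda$ that it reverses decompose into directed cycles and paths so that no vertex is both the first vertex of a path and the last vertex of a path. Suppose that $v$ is an end of $j$ paths. By convexity, reversing all of them changes $f_v$ by at least $j$ times the change caused by reversing one. Hence the changes caused by the individual paths sum to at most the total change, which is negative. □

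**[Theorem 1]** An orientation $\Lambda$ minimizing $\sum_v c_v(\Lambda)^2$ is optimal for every convex penalty function.

*Proof.* Let $g$ be convex. Then $g(c_v)$ is convex in the outdegree of $v$. If $\Lambda$ is not optimal, some path reversal decreases $p_g$. It lowers the violation of one end $u$ by one. If the violation of the other end $v$ does not rise, the sum of squares decreases. Otherwise,
$$g(c_v+1)-g(c_v)<g(c_u)-g(c_u-1).$$
Convexity gives $c_v<c_u-1$, and again the sum of squares decreases. Both cases contradict the choice of $\Lambda$. □

Without an assumption on the shape of $g$, a small portfolio helps little.

**[Theorem 2]** For the class of all penalty functions, one orientation achieves ratio $n$. For every $n\ge k+2$, there is a multigraph instance on which every portfolio of size $k$ has ratio at least $(n-1)/(k+1)$.

*Proof.* Let $\mu$ be the least possible maximum violation. The orientation of Theorem 1 attains $\mu$, since it is optimal for $\max\{0,x-\mu\}$. Its penalty is at most $n\,g(\mu)\le n\cdot Opt_g$.

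For the lower bound, join a center to each of $M=n-1$ leaves by $k+1$ parallel edges, and set all bounds to zero. For $i=0,\dots,k$, define
$$f_i(x)=\begin{cases}0&\text{if }x\le i,\\ 1&\text{if }i<x\le(k+1-i)M,\\ M&\text{otherwise.}\end{cases}$$
Giving every leaf outdegree $i$ shows that $Opt_{f_i}\le1$.

Suppose that $p_{f_i}(\Lambda)<M/(k+1)$. Then the center has outdegree at most $(k+1-i)M$, and fewer than $M/(k+1)$ leaves have outdegree above $i$. So the total outdegree of the leaves lies in $[iM,(i+1)M)$. For each $\Lambda$ this holds for at most one $i$. Therefore some $f_i$ charges all $k$ members at least $M/(k+1)$. □

## 3. Upper bounds for concave penalty

### 3.1 Ratio $\rho_k$ with $k$ orientations

For a positive integer $t$, write $p_t$ and $Opt_t$ for the penalty and the optimum under $\min\{x,t\}$. Let $X$ be the set of positive values that a violation can take. Note that $|X|\le n+2m$. We assume $X\ne\emptyset$, since otherwise every orientation is optimal.

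**[Lemma 2]** If $\frac1k\sum_q p_t(\Lambda_q)\le\rho\cdot Opt_t$ for every $t\in X$, then $\Lambda_1,\dots,\Lambda_k$ has ratio $\rho$ for concave penalties.

*Proof.* Let $g$ be concave. Interpolate it linearly between consecutive points of $X\cup\{0\}$, and continue with slope zero after the last point. Let $\gamma_t\ge0$ be the drop in slope at $t\in X$. Then $g(x)=\sum_t\gamma_t\min\{x,t\}$ on $X\cup\{0\}$, so $p_g=\sum_t\gamma_tp_t$. Hence
$$\frac1k\sum_q p_g(\Lambda_q)\le\rho\sum_t\gamma_t\,Opt_t\le\rho\cdot Opt_g.\qquad\square$$

For $S\subseteq V$, let
$$R(S)=\min_\Lambda\sum_{v\notin S}c_v(\Lambda).$$
This value does not increase when $S$ grows, and it can be found by one flow computation.

**[Lemma 3]** For any chain $S_1\subseteq\dots\subseteq S_h$, one orientation attains all of $R(S_1),\dots,R(S_h)$. It can be found in polynomial time.

*Proof.* Let $w_v$ be the number of indices $j$ with $v\notin S_j$, and let $\Lambda$ minimize $\sum_v w_vc_v(\Lambda)$. Suppose that $\Lambda$ does not attain $R(S_j)$. By Lemma 1, some path reversal decreases $\sum_{v\notin S_j}c_v$. It lowers the violation of an end $u\notin S_j$, and $w_u\ge j$. At the other end $v$, either the violation does not rise, or $v\in S_j$ and so $w_v\le j-1$. In both cases the weighted sum decreases, a contradiction. □

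The portfolio is built from good orientations for the individual thresholds.

**Algorithm 1** (input: $k$, and an orientation $\Gamma_t$ for each $t\in X$)

1. Let $U_t=\{v\mid c_v(\Gamma_t)\ge t\}$ and $r=1+1/k$.
2. For $j=0,\dots,\lceil\log_r n\rceil+k$, choose $A_j$ minimizing $R$ among $\emptyset$ and the sets $U_t$ with $|U_t|\le r^j$.
3. Let $S_j$ be the union of the sets $A_i$ with $i\le j$ and $i\equiv j\pmod k$.
4. For $q=1,\dots,k$, apply Lemma 3 to the chain formed by $\emptyset$ and the sets $S_j$ with $j\equiv q\pmod k$. Output the resulting orientation $\Lambda_q$.

**[Theorem 3]** If $p_t(\Gamma_t)\le\beta\cdot Opt_t$ for all $t\in X$, then Algorithm 1 returns a portfolio of ratio $\beta\rho_k$ for concave penalties. In particular, every instance has a portfolio of size $k$ and ratio $\rho_k$ for this class.

*Proof.* Fix $t\in X$. By the definition of $U_t$,
$$p_t(\Gamma_t)\ge t|U_t|+R(U_t).$$
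For every $S$ in the chain of $\Lambda_q$, we have
$$p_t(\Lambda_q)\le t|S|+R(S).$$
If $U_t=\emptyset$, taking $S=\emptyset$ gives $p_t(\Lambda_q)\le p_t(\Gamma_t)$ for all $q$.

Otherwise, let $h\ge0$ satisfy $|U_t|\le r^h<r|U_t|$. The sets $S_h,\dots,S_{h+k-1}$ come one from each chain. Each of them satisfies $R(S_j)\le R(A_j)\le R(U_t)$. Moreover,
$$\sum_{j=h}^{h+k-1}|S_j|\le\sum_{i=0}^{h+k-1}r^i<\frac{r^{h+k}}{r-1}=k\,r^{h+k}<k\rho_k|U_t|.$$
It follows that
$$\frac1k\sum_q p_t(\Lambda_q)\le\rho_k\,t|U_t|+R(U_t)\le\rho_k\,p_t(\Gamma_t).$$
Lemma 2 completes the proof. □

Algorithm 1 takes time polynomial in $k$ and the input size. On trees, optimal orientations $\Gamma_t$ are given by Theorem 7 of [1].

**[Corollary 1]** On trees, a portfolio of size $k$ and ratio $\rho_k$ for concave penalties can be computed in time polynomial in $k$ and the input size.

**[Remark 4]** On general graphs, no polynomial time algorithm achieves a constant ratio unless P = NP. Take the incidence graph of a Set Cover instance, with all $a_v=0$, with $b_v=0$ for sets, and with $b_v=d(v)-1$ for elements. Then $Opt_1$ is the minimum size of a cover, which is NP-hard to approximate within any constant [6].

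### 3.2 Ratio $1+\varepsilon$ with polynomially many orientations

Let $W=\max X$. If $a_v\le d(v)$ for all $v$, then $W\le\Delta$.

**[Theorem 5]** For $0<\varepsilon\le1$, there is a portfolio of size $W^{O(1/\varepsilon)}$ and ratio $1+\varepsilon$ for concave penalties.

*Proof.* Let $\alpha=(1+\varepsilon)^{1/4}$ and $h=\lfloor\log_\alpha W\rfloor$. Scale a nonzero concave $g$ so that $g(1)=1$, and interpolate it linearly. Its *signature* is the sequence $\lfloor\log_\alpha g(\alpha^i)\rfloor$ for $i=0,\dots,h$.

Since $g(x)\le g(\alpha x)\le\alpha g(x)$, a signature starts at $0$ and grows in steps of $0$ or $1$. So there are at most $2^h=W^{O(1/\varepsilon)}$ signatures. Two functions with the same signature are within a factor $\alpha^2$ of each other on $[1,W]$. Taking an optimal orientation for one function of each signature gives ratio $\alpha^4$. □

### 3.3 Ratio $2$ for zero bounds

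The hardness proofs in [1] use $a_v=b_v=0$. In this case, Clarkson's rule for vertex cover [5] serves all concave penalties at once. Under the unique games conjecture, no polynomial time algorithm achieves a smaller constant, even for the step penalty alone [1, Corollary 2].

**[Theorem 6]** If all bounds are zero, one orientation of ratio $2$ for concave penalties can be found in polynomial time.

*Proof.* Give each edge $e$ a value $y_e=0$, and raise the values of all unoriented edges at unit speed. When $\sum_{e\ni v}y_e$ reaches $1$ at a vertex $v$, orient all its unoriented edges away from $v$ and freeze their values. Break ties arbitrarily. Let $\Lambda$ be the final orientation.

Fix $t$ and put $z_e=\min\{ty_e,1\}$. In any orientation, the edges leaving $v$ have total $z$-value at most $\min\{d^+(v),t\}$. Hence $\sum_e z_e\le Opt_t$.

Now let $v$ be a vertex whose outgoing edges were frozen at time $T$. If $T\le1/t$, then $\sum_{e\ni v}z_e=t$. If $T>1/t$, then every edge leaving $v$ has $z_e=1$. In both cases $\min\{d^+_\Lambda(v),t\}\le\sum_{e\ni v}z_e$. Summing over $v$ gives $p_t(\Lambda)\le2\,Opt_t$, and Lemma 2 applies. □

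## 4. Lower bounds for concave penalty

Throughout this section, fix $0<\varepsilon<1/2$ and write $[N]=\{1,\dots,N\}$. Section 4.1 proves a lower bound for bidding. Sections 4.2 and 4.3 transfer it to orientations.

### 4.1 Bidding with $k$ bid sets

**[Definition 7]** A *bid set* on $[N]$ is a set $B\subseteq[N]$ containing $N$. Its cost for a *target* $i\in[N]$ is
$$\mathrm{cost}(B,i)=\sum_{z\in B,\ z<i}z+\min\{z\in B\mid z\ge i\}.$$
Note that $i\le\mathrm{cost}(B,i)\le N^2$.

**[Lemma 4]** There is an integer $C$, depending only on $\varepsilon$, with the following property. For every $k$ and all bid sets $B_1,\dots,B_k$ on $[C]$, there is a distribution of targets $i\in[C]$ such that
$$\mathbb E\,[\mathrm{cost}(B_q,i)/i]\ge\rho_k-\varepsilon\qquad(q=1,\dots,k).$$

*Proof.* We use the continuous function
$$\psi(\theta)=\theta(1+\theta)^{-1-1/\theta}\quad(\theta>0),\qquad\psi(0)=0.$$
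It satisfies $k\psi(1/k)=1/\rho_k$ and $\psi(4)>1/2$. For $\theta>0$, the maximum of $(1-x^{-\theta})/x$ over $x\ge1$ is attained at $x^\theta=1+\theta$ and equals $\psi(\theta)$. Therefore
$$1-\psi(\theta)x\le x^{-\theta}\qquad(x\ge1,\ \theta\ge0).\tag{1}$$
Put $\mu=\ln(1+\theta)/\theta$. Differentiation gives
$$\frac{\psi'}{\psi}=\frac\mu\theta,\qquad\frac{\theta^2\psi''}{\psi}=(1-\mu)^2-\frac\theta{1+\theta}.$$
Since $0\le1-\mu\le\theta/(1+\theta)<1$, the function $\psi$ is increasing and concave.

Choose integers $C>s\ge1$ such that $\eta=18/\ln(C/s)$ satisfies
$$(1+1/s)(1+\eta)<1+\varepsilon/4.$$
Let $\rho=\rho_k-\varepsilon$, so that $2<\rho<4$. Suppose that the required distribution does not exist. By the minimax theorem, there are weights $w_q\ge0$ with sum $1$ such that
$$F(i):=\sum_q w_q\,\mathrm{cost}(B_q,i)\le\rho i\qquad(i\in[C]).$$
Let $\sigma=\rho(1+1/s)$, and define $\theta_q\in[0,4]$ by $\psi(\theta_q)=w_q/\sigma$. Concavity gives $\psi(\theta)\ge\theta/8$ on $[0,4]$, so $\theta_q\le4w_q$.

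We now follow the growth from $F(s)$ to $F(C)$. Each pair $(q,z)$ with $z\in B_q$ and $s\le z<C$ contributes $w_qz^+$, where $z^+$ is the next element of $B_q$. Starting from $F(s)$, add these contributions in non-decreasing order of $z$. Suppose that $(q,z)$ moves the running total from $F'$ to $F''$. Then $F''\le F(z+1)\le\sigma z$, and (1) gives
$$\frac{F'}{F''}=1-\frac{w_qz^+}{F''}\le1-\psi(\theta_q)\frac{z^+}z\le\Big(\frac{z^+}z\Big)^{-\theta_q}.$$
Let $z_q$ be the least element of $B_q$ that is at least $s$. Multiplying over all pairs and taking logarithms yields
$$\sum_q\theta_q\ln\frac C{z_q}\le\ln\frac{F(C)}{F(s)}\le\ln\frac{4C}s.$$
We also have
$$\sum_q\theta_q\ln\frac{z_q}s\le4\sum_q w_q\frac{z_q}s\le\frac{4F(s)}s\le16.$$
Adding these two inequalities shows that $\sum_q\theta_q\le1+\eta$. Since $\psi$ is increasing and concave with $\psi(0)=0$,
$$\frac1\sigma=\sum_q\psi(\theta_q)\le k\,\psi\Big(\frac{1+\eta}k\Big)\le(1+\eta)\,k\,\psi(1/k)=\frac{1+\eta}{\rho_k}.$$
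Thus $\rho_k\le\rho(1+1/s)(1+\eta)<\rho+\varepsilon=\rho_k$, a contradiction. □

Fix this $C$, and put $\kappa=2\varepsilon^2/C^4$. We use Hoeffding's inequality [11] in the following form. If $Y_1,\dots,Y_L\in[0,C^2]$ are independent, then
$$\Pr\Big[\sum_lY_l\le\sum_l\mathbb EY_l-\varepsilon L\Big]\le\exp(-\kappa L).\tag{2}$$

### 4.2 Optimality of $\rho_k$

We construct a simple bipartite instance $H_N$. One side consists of disjoint sets of *hubs* $O_1,\dots,O_N$, with $|O_j|=j$. The other side consists of *clients*. They are created for $j=N,N-1,\dots,1$ in turn, as follows.

- Let $\tau_j=1+\lceil n_j/\varepsilon\rceil$, where $n_j$ is the number of clients created so far.
- For each tuple in $O_j\times\dots\times O_N$, create $N^2\tau_j$ clients of *class $j$*, each adjacent to exactly the hubs of that tuple.

All lower bounds are zero. A hub has $b_v=0$, and a client has $b_v=d(v)-1$. Note that $\tau_1\ge\dots\ge\tau_N=1$.

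Let $H_N(\lambda)$ be obtained by replacing each client with $\lambda$ copies. In this instance,
$$\text{at most }\varepsilon\lambda\tau_j\text{ clients have class greater than }j.\tag{3}$$
To *assign* a client of class $j$ to $O_i$, where $i\ge j$, we direct its edge to $O_i$ toward the client and all its other edges away from it. The client then has no violation, and it adds one to the violation of one hub of $O_i$.

**[Lemma 5]** For every orientation $\Lambda$ of $H_N(\lambda)$, there is a bid set $B$ on $[N]$ such that
$$p_{\lambda\tau_j}(\Lambda)\ge\lambda\tau_j\cdot\mathrm{cost}(B,j)\qquad(j\in[N]).$$

*Proof.* Let $S_j$ be the set of hubs of outdegree at least $\lambda\tau_j$. Then $S_1\subseteq\dots\subseteq S_N$. Put $B=\{i\mid O_i\subseteq S_i\}\cup\{N\}$, and fix $j$.

Suppose first that $O_i\subseteq S_j$ for some $i\ge j$. Then $i\in B$. Also, $S_j$ contains $O_z$ for every $z\in B$ with $z<j$. Hence $|S_j|\ge\mathrm{cost}(B,j)$, and each hub of $S_j$ pays $\lambda\tau_j$.

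Otherwise, some tuple in $O_j\times\dots\times O_N$ avoids $S_j$. Its hubs pay their full outdegrees. Each of its $N^2\lambda\tau_j$ clients either has violation $1$ or receives an arc from one of these hubs. The penalty is therefore at least $N^2\lambda\tau_j$, which suffices. □

The next proof combines many widely separated targets in one penalty function. An orientation chosen with knowledge of the targets serves all of them almost optimally. Each member of the portfolio, however, pays at least roughly its expected ratio.

**[Theorem 8]** For every $k$ and every $\rho<\rho_k$, there is a simple bipartite instance with no portfolio of size $k$ and ratio $\rho$ for concave penalties.

*Proof.* Choose integers $D\ge1+C/\varepsilon$ and $L\ge2/\varepsilon$ with $\exp(\kappa L)>k$. Take $H_N$ with $N=D^L$. Given orientations $\Lambda_1,\dots,\Lambda_k$, let $B_1,\dots,B_k$ be their bid sets from Lemma 5.

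For $l\in[L]$, put $A=D^{l-1}$ and define
$$B_{q,l}=\{\min\{\lfloor z/A\rfloor,C\}\mid z\in B_q,\ z\ge A\}.$$
This is a bid set on $[C]$, since $N\ge AC$. For $i\in[C]$, we have
$$\mathrm{cost}(B_q,Ai)\ge A\cdot\mathrm{cost}(B_{q,l},i).\tag{4}$$
Indeed, the elements $z'<i$ of $B_{q,l}$ come from distinct bids $z\in B_q$ with $Az'\le z<Ai$. The first bid $z\ge Ai$ of $B_q$ gives an element of $B_{q,l}$ between $i$ and $z/A$.

Independently for each $l$, draw $i_l$ from the distribution that Lemma 4 gives for $B_{1,l},\dots,B_{k,l}$. By (2) and a union bound, some outcome satisfies
$$\sum_l\frac{\mathrm{cost}(B_{q,l},i_l)}{i_l}\ge(\rho_k-2\varepsilon)L\qquad\text{for all }q.$$
Fix this outcome. Put $j_l=D^{l-1}i_l$, so that $j_1<\dots<j_L$, and define the concave penalty
$$g(x)=\sum_{l=1}^L\frac{\min\{x,\tau_{j_l}\}}{\tau_{j_l}\,j_l}.\tag{5}$$
By Lemma 5 and (4), we have $p_g(\Lambda_q)\ge(\rho_k-2\varepsilon)L$ for every $q$.

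It remains to bound $Opt_g$. Assign each client of class $j\le j_L$ to $O_{j_l}$, where $l$ is least with $j_l\ge j$. Assign the remaining clients to $O_N$. Consider the threshold $\tau_{j_l}$. The hubs of $O_{j_1},\dots,O_{j_l}$ pay at most $\tau_{j_l}$ each. The other hubs serve only clients of class greater than $j_l$, so by (3) they pay at most $\varepsilon\tau_{j_l}$ in total. Since
$$j_1+\dots+j_{l-1}\le\frac{CD^{l-1}}{D-1}\le\varepsilon j_l,$$
the $l$-th term of (5) costs at most $1+2\varepsilon$. Thus $Opt_g\le(1+2\varepsilon)L$.

The ratio is therefore at least $(\rho_k-2\varepsilon)/(1+2\varepsilon)$, which exceeds $\rho$ when $\varepsilon$ is small. □

**[Corollary 2]** For the class of penalties that are convex or concave, and for $k\ge1$, the best ratio that portfolios of size $k+1$ guarantee on all instances is $\rho_k$.

*Proof.* Theorems 1 and 3 give the upper bound. For the lower bound, take the instance $H_N$ above, and let $W$ be its largest possible violation. Add a disjoint star with $M$ leaves and zero bounds.

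The convex penalty $\max\{0,x-W\}$ has optimum zero. So in a portfolio of finite ratio, some member gives the center of the star outdegree at most $W$. This member has at least $M-W$ violating leaves. There are finitely many functions of the form (5), and each has $g(1)>0$. For large $M$, this member therefore pays at least $4L$ under all of them.

Apply the proof of Theorem 8 to the other $k$ members. The resulting $g$ is bounded by $\sum_l1/j_l\le2\le\varepsilon L$. Directing the star away from its center gives $Opt_g\le(1+3\varepsilon)L$, while every member pays at least $(\rho_k-2\varepsilon)L$. Let $\varepsilon\to0$. □

### 4.3 Polynomial size below ratio $\mathrm e$

Theorem 8 rules out constant size below ratio $\mathrm e$, but its instances grow very quickly with $L$. Scaled copies of one fixed instance give a polynomial bound.

**[Theorem 9]** For every $\rho<\mathrm e$, there are $\delta>0$ and arbitrarily large simple bipartite instances, with all $a_v=0$, on which every portfolio of ratio $\rho$ for concave penalties has size at least $n^\delta$.

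*Proof.* Choose $\varepsilon$ with $(\mathrm e-2\varepsilon)/(1+3\varepsilon)>\rho$. Apply Lemma 4 to the list of all bid sets on $[C]$. Since $\rho_k>\mathrm e$ for every $k$, we obtain one distribution of targets under which every bid set has expected ratio at least $\mathrm e-\varepsilon$.

Let $Q$ be the number of vertices of $H_C$, let $\tau_1,\dots,\tau_C$ be its thresholds, and fix an integer $D\ge1+Q/\varepsilon$. For any $L$, form an instance with $L$ *levels*. Level $l$ consists of $D^l$ disjoint copies of $H_C(\lambda_l)$, where $\lambda_l=D^{2(L-l)}$. Then
$$n\le Q\sum_{l=1}^LD^{2L-l}\le D^{2L}.$$

Draw $i_1,\dots,i_L$ independently from the distribution above. Put $t_l=\lambda_l\tau_{i_l}$ and
$$g(x)=\sum_{l=1}^L\frac{\min\{x,t_l\}}{t_l\,i_l\,D^l}.$$
For a fixed orientation $\Lambda$, Lemma 5 gives a bid set $B$ for each copy. Let $Y_l$ be the average of $\mathrm{cost}(B,i_l)/i_l$ over the copies in level $l$. Then $p_g(\Lambda)\ge\sum_lY_l$. The $Y_l$ are independent, lie in $[0,C^2]$, and have means at least $\mathrm e-\varepsilon$. By (2), if a portfolio has fewer than $\exp(\kappa L)$ members, some outcome makes all of them pay at least $(\mathrm e-2\varepsilon)L$.

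We bound $Opt_g$ for this outcome. In each copy of level $l$, assign the clients of class at most $i_l$ to $O_{i_l}$, and the others to $O_C$. Under the threshold $t_l$, the levels pay as follows.

- Level $l$ pays at most $D^lt_l(i_l+\varepsilon)$, by (3).
- In the levels $l'<l$, only hubs have violations, and each copy has at most $Q$ hubs. These levels pay at most $Qt_l\sum_{l'<l}D^{l'}\le\varepsilon D^lt_l$.
- The levels $l'>l$ pay at most their number of clients. This is at most $Q\sum_{l'>l}D^{2L-l'}\le\varepsilon D^l\lambda_l\le\varepsilon D^lt_l$.

Hence $Opt_g\le(1+3\varepsilon)L$. A portfolio of ratio $\rho$ must therefore have at least $\exp(\kappa L)\ge n^\delta$ members, where $\delta=\kappa/(2\ln D)$. □

## 5. Concluding remarks

Not knowing the penalty function costs nothing when it is convex. When it is concave and $k$ orientations may be prepared, the worst-case cost is exactly the factor $(1+1/k)^{k+1}$. In particular, as $\rho$ decreases to $\mathrm e$, the number of orientations needed is asymptotic to $\mathrm e/(2(\rho-\mathrm e))$, regardless of the size of the graph.

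We have not determined how the required size grows with $n$ at ratio exactly $\mathrm e$, or the best exponent below $\mathrm e$. The exact ratios for trees and for zero bounds also remain open. For zero bounds, Theorem 6 shows that they are at most $2$.

## References

[1] Y. Asahiro, J. Jansson, E. Miyano, and H. Ono. Minimizing penalty on upper and lower degree constrained graph orientation. Technical Report of IEICE.

[2] G. Borradaile, J. Iglesias, T. Migler, A. Ochoa, G. Wilfong, and L. Zhang. Egalitarian graph orientations. *J. Graph Algorithms Appl.*, 21, 2017.

[3] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[4] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

[5] K. L. Clarkson. A modification of the greedy algorithm for vertex cover. *Inf. Process. Lett.*, 16, 1983.

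[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[7] A. Frank and K. Murota. Decreasing minimization on M-convex sets: background and structures. *Math. Program.*, 195, 2022.

[8] A. Goel and D. Estrin. Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk. *Algorithmica*, 43, 2005.

[9] A. Goel and I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. *Theory of Computing*, 8, 2012.

[10] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. In *SODA*, 2025.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[12] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39, 2010.

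[13] S. Zilberstein, F. Charpillet, and P. Chassaing. Optimal sequencing of contract algorithms. *Ann. Math. Artif. Intell.*, 39, 2003.
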